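# Reweighted Column-based Matrix Approximation without Incoherence

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the approximation of an $n\times m$ matrix from $d$ uniformly sampled columns, given an $l$-dimensional guess for its row space. The guarantee of Chae et al. requires incoherence and $d\gtrsim\mu l\ln l$, and its error grows with $m$ and $n$. We show that a semidefinite program, applied to the same observations, needs no incoherence. From $d\gtrsim l/\varepsilon$ columns it attains squared spectral error $\|E\|_2^2+O\big((l\|E\|_2^2+\|E\|_F^2)/(\varepsilon d)\big)$ outside an $\varepsilon$ fraction of the columns, where $E$ is the part of the matrix that the side information does not explain. This is the guarantee of a Gaussian sketch of size $\varepsilon d$, with no logarithmic factor. For coherence $\mu\le1/\varepsilon$, a constant-factor bound holds from $O(\mu l\ln(2/(\mu\varepsilon)))$ columns, and its endpoint $\varepsilon=1/(2\mu l)$ covers every column. Lower bounds show that the sample sizes and the order of the error are optimal, and that the exceptional columns cannot be avoided.**

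## I. Introduction

Chae et al. [1], [2] consider a matrix $M=QS+E$ of which only a few random columns are observed. The side information $S\in\mathbb R^{l\times m}$ is known, while $Q$ and $E$ are not. Assuming that both $M$ and $S$ have coherence at most $\mu$ and that $d\gtrsim\mu l\ln l$, the main theorem of [1] bounds the error of the fSCMA algorithm by

$$\|M-\hat M\|_2^2\le O\Big(\frac nd+m-l\Big)\sigma_{l+1}^2(M)+O\Big(\frac md\Big)\|E\|_2^2. \tag{1}$$

This is the form given in [1, Sec. IV-B], where a sketch-dependent singular value is treated as a constant.

Write $\sigma=\|E\|_2$ and $\tau=\|E\|_F$. Standard analyses of least squares [3], [4] already improve (1) to $O(\min\{m\sigma^2/d,\ \sigma^2+\mu l\tau^2/d\})$ with the same sample size. Better rates are known when all of $M$ can be read. Boutsidis, Drineas and Magdon-Ismail [5] select columns deterministically, and Cohen, Nelson and Woodruff [6] obtain $\sigma^2+O((l\sigma^2+\tau^2)/d)$ from a sketch of size $d$.

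The closest work on uniform sampling without incoherence is that of Cohen et al. [7]. They show that down-weighting $\varepsilon m$ columns reduces the coherence to $1/\varepsilon$. Combined with [4], this gives error $\sigma^2+O(l\tau^2/(\varepsilon d))$ on the other columns when $d\gtrsim(l\ln l)/\varepsilon$. We remove the factor $l$ multiplying $\tau^2$ and the factor $\ln l$ in the sample size. Table I compares these guarantees.

| Method | Access to $M$ | Order of $d$ | Squared spectral error | Columns covered |
|---|---|---|---|---|
| fSCMA [1] | uniform columns | $\mu l\ln l$ | (1) | all |
| [3], [4] | uniform columns | $\mu l\ln l$ | $O(\min\{\frac md\sigma^2,\sigma^2+\frac{\mu l\tau^2}d\})$ | all |
| [7] with [4] | uniform columns | $(l\ln l)/\varepsilon$ | $\sigma^2+O(\frac{l\tau^2}{\varepsilon d})$ | all but $\varepsilon m$ |
| [6] | entire matrix | $l$ | $\sigma^2+O(\frac{l\sigma^2+\tau^2}{d})$ | all |
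| Theorem 1(a) | uniform columns | $l/\varepsilon$ | $\sigma^2+O(\frac{l\sigma^2+\tau^2}{\varepsilon d})$ | all but $\varepsilon m$ |
| Theorem 1(b) | uniform columns | $\mu l\ln\frac2{\mu\varepsilon}$ | $O(\min\{\frac md\sigma^2,\sigma^2+\frac{\tau^2}{\varepsilon d}\})$ | all but $\varepsilon m$; all if $\varepsilon\le\frac1{2\mu l}$ |

TABLE I. Guarantees at constant failure probability.

Two other results are related. Krieg and Sonnleitner [8] show that random points recover Sobolev functions without logarithmic loss when the error norm is weakened. For scalar regression with an arbitrary design, the analysis of truncated linear functions in [9] has complexity $l\ln(d/l)$.

This paper makes three contributions.

- We give a convex estimator, reweighted Column-based Matrix Approximation (rCMA), which uses the same observations as fSCMA.
- We prove a dimension-free spectral bound with leading constant one for arbitrary $M$ and $S$. A constant-factor version extends it to the regime of (1).
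- We prove matching lower bounds, and show that fSCMA itself does not satisfy the new guarantee.

## II. Problem formulation

### A. Signal model

Let $M\in\mathbb R^{n\times m}$ be arbitrary and let $S\in\mathbb R^{l\times m}$ have rank $l$. Let the columns of $V\in\mathbb R^{m\times l}$ be an orthonormal basis of the row space of $S$. We write

$$M=QV^{\mathsf T}+E,\qquad Q=MV,\qquad \sigma=\|E\|_2,\qquad \tau=\|E\|_F.$$

Any other decomposition $M=Q'S+E'$ has $E=E'(I-VV^{\mathsf T})$. Our upper bounds therefore also hold with $E'$ in place of $E$.

Indices $c_1,\dots,c_d$ are drawn uniformly without replacement from $[m]$. We observe $A=M\Psi$, where $\Psi\in\{0,1\}^{m\times d}$ selects these columns.

### B. Notation and Key Definitions

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Numbered constants are fixed. We write $X_J$ for the columns of $X$ indexed by $J$.

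**Definition 1** (Trimmed spectral norm). $\|X\|_{2,\varepsilon}=\min\{\|X_J\|_2:\ |J|\ge(1-\varepsilon)m\}$.

**Definition 2** (Coherence and erasure constant). With $v_j$ the $j$-th column of $V^{\mathsf T}$,

$$\mu=\frac ml\max_j\|v_j\|^2,\qquad \kappa_\varepsilon=\min_{|J|\ge(1-\varepsilon)m}\lambda_{\min}\Big(\sum_{j\in J}v_jv_j^{\mathsf T}\Big).$$

Thus $\mu$ concerns only $S$, and it is at most the parameter $\mu_s$ of [1]. Since $\sum_jv_jv_j^{\mathsf T}=I$, we have $1-\varepsilon\mu l\le\kappa_\varepsilon\le1$.

## III. Reweighted Column-based Matrix Approximation

In least squares, one sampled column with high leverage and a large residual can spoil every reconstructed column. rCMA is allowed to discount a few such columns. It has three stages.

**(i) Row-space basis.** Compute $V$ from the SVD of $S$.

**(ii) Joint fitting and reweighting.** Set $k=c_0\varepsilon d$, where $c_0$ is an absolute constant fixed in Appendix C. Minimize

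$$\lambda(X,w)=\frac md\big\|(A-XV^{\mathsf T}\Psi)\operatorname{diag}(w)^{1/2}\big\|_2^2$$

over $X\in\mathbb R^{n\times l}$ and over $w$ in

$$\mathcal W=\Big\{w\in(0,1]^d:\ \sum_i(1/w_i-1)\le k\Big\}.$$

The minimum is attained, because $\mathcal W$ is compact and weighted least squares is optimal for each $w$. Substituting $z_i=1/w_i-1$ and taking a Schur complement gives the semidefinite program

$$\min_{\lambda,X,z}\lambda\quad\text{s.t.}\quad \begin{bmatrix}\frac dm\lambda I_n&A-XV^{\mathsf T}\Psi\\ (A-XV^{\mathsf T}\Psi)^{\mathsf T}&I_d+\operatorname{diag}(z)\end{bmatrix}\succeq0,\quad z\ge0,\quad\sum_iz_i\le k. \tag{2}$$

**(iii) Low rank approximation.** With $\hat Q$ the optimal $X$, return $\hat M=\hat QV^{\mathsf T}$. This matrix has rank at most $l$.

The algorithm does not need to know $\sigma$ or $\tau$.

## IV. Main theorem and analysis

### A. Main result

**Theorem 1.** *Let $M$ and $S$ be arbitrary, let $\varepsilon,\delta\in(0,1)$, and put $L=l+\ln(2/\delta)$. Let $\hat M$ be the output of rCMA.*

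*(a) If $d\ge CL/\varepsilon$, then with probability at least $1-\delta$,*

$$\|M-\hat M\|_{2,\varepsilon}^2\le\Big(1+\frac{CL}{\varepsilon d}\Big)\sigma^2+\frac{C\tau^2}{\delta\varepsilon d}. \tag{3}$$

*(b) Suppose either that $d\ge CL/\varepsilon$, or that $\mu\varepsilon\le1$ and $d\ge C\mu l\ln\frac2{\mu\varepsilon\delta}$. Put*

$$\mathcal E=\min\Big\{\frac md\sigma^2,\ \sigma^2+\frac{\tau^2}{\delta\varepsilon d}\Big\}.$$

*Then with probability at least $1-\delta$,*

$$\|M-\hat M\|_{2,\varepsilon}^2\le C\mathcal E\qquad\text{and}\qquad \kappa_\varepsilon\|M-\hat M\|_2^2\le C\mathcal E. \tag{4}$$

In the lower bounds, an estimator is any possibly randomized function of $(S,\Psi,A)$. Its output may have any rank.

**Theorem 2.** *Let $1\le d\le m/16$.*

*(a) Let the rows of $S$ be the indicators of $l$ disjoint blocks of $b$ columns, so that $\mu=m/(bl)$. Suppose that $\varepsilon\ge1/(2\mu l)$ and*

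$$d\le\frac{\mu l}4\ln\frac1{16\mu\varepsilon}.$$

*For every estimator and every $T>0$, some $M$ with $E=0$ has $\|M-\hat M\|_{2,\varepsilon}\ge T$ with probability at least $1/3$.*

*(b) Let $0\le\varepsilon\le1/16$ and $r\in[n]$. Let one row of $S$ be the indicator of a block of $b\ge\max\{8\varepsilon m,m/d\}$ columns. For every estimator, some $M$ with $\sigma\le1$ and $\tau^2\le r$ has, with probability at least $1/5$,*

$$\|M-\hat M\|_{2,\varepsilon}^2\ge c\min\Big\{\frac md,\ 1+\frac{rm}{bd}\Big\}.$$

### B. Discussion

**Interpreting the error.** Let $r=\tau^2/\sigma^2$ be the stable rank of $E$, and fix $\delta$. For $\eta\le1$, (3) gives squared error $(1+\eta)\sigma^2$ from $O((l+r)/(\varepsilon\eta))$ columns. The combination of [7] and [4] needs $O((l\ln l)/\varepsilon+lr/(\varepsilon\eta))$.

**Comparison with fSCMA.** Take $\varepsilon=1/(2\mu l)$, so that $\kappa_\varepsilon\ge1/2$. For $d\ge C\mu l\ln(4l/\delta)$, (4) gives

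$$\|M-\hat M\|_2^2\le C\min\Big\{\frac md\sigma^2,\ \sigma^2+\frac{\mu l\tau^2}{\delta d}\Big\}. \tag{5}$$

With $\delta=l^{-3}$, this yields (1) without its first term and without any assumption on $M$. At this endpoint we recover the known least-squares rate. The new content of Theorem 1 is (3) and the range of larger $\varepsilon$ in (4).

No reanalysis of fSCMA can give (3). Take $l=1$, $n=d\ge4$, $m=d^2$ and $M=[I_d\ \ 0]$. Let $S_j=\sqrt d$ for $j\le d$ and $S_j=1$ otherwise. Then $\sigma\le1$ and $\tau^2\le d$, so the right side of (3) is $O(1)$ for fixed $\varepsilon\le1/4$ and $\delta$.

With probability at least $(1-1/d)^{d-1}\ge1/e$, exactly one of the first $d$ columns is sampled. Then $A$ has rank one, and fSCMA with a Gaussian sketch returns $A(S\Psi)^\dagger S$. Its error on each of the last $m-d$ columns is the same vector, of squared norm $d/(2d-1)^2$. Its squared trimmed error is therefore at least $d/8$.

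**Bounds on every column.** If $\kappa_\varepsilon\ge c$ for a constant $\varepsilon$, then (4) gives $\|M-\hat M\|_2^2=O(\sigma^2+\tau^2/d)$ for every $M$, as soon as $d\gtrsim l$. This condition holds with high probability for Gaussian side information with $m\ge Cl$ [10].

**Optimality.** Fix $\delta$.

- Theorem 2(a) matches the sample size $\mu l\ln(2/(\mu\varepsilon))$ whenever $1/(2l)\le\mu\varepsilon\le1/32$. Taking $\mu\asymp1/\varepsilon$ matches $l/\varepsilon$.
- Theorem 2(b) with $b=\lceil8\varepsilon m\rceil$ matches $\mathcal E$.
- Theorem 2(b) with $\varepsilon=0$ and $b=m/(\mu l)$ matches (5). Without trimming, the factor $l$ multiplying $\tau^2$ is therefore necessary in the worst case, even when $\mu=1$.

**Confidence.** Suppose $\mathcal W$ is replaced by $\{w\in[0,1]^d:\sum_i(1-w_i)\le k\}$. Then (3) holds without the factor $1/\delta$, as shown in Appendix C. The resulting program is not convex.

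**Time complexity.** The SVD costs $O(ml^2)$. Program (2) has $nl+d+1$ variables and a matrix inequality of order $n+d$, and it can be solved to any prescribed accuracy in polynomial time. It is more expensive than fSCMA.

## V. Proof Sketch and Key Lemmas

Let $x_j=\sqrt m\,v_j$, and let $y_j$ be the $j$-th column of $\sqrt m\,E$. For a function $f$ on $[m]$, put $Pf=\frac1m\sum_jf(j)$ and $P_df=\frac1d\sum_if(c_i)$. For $B\in\mathbb R^{n\times n}$ and $D\in\mathbb R^{n\times l}$, define

$$f_{B,D}(j)=\min\{1,\|By_j+Dx_j\|^2\}.$$

The first lemma converts bounds on these truncated losses into trimmed spectral bounds.

**Lemma 1.** *Let $r_1,\dots,r_N\in\mathbb R^n$ satisfy $\sum_j\min\{1,\|Br_j\|^2\}\le t\|B\|_F^2+\nu$ for all $B$.*

*(a) There is $\omega\in[0,1]^N$ with $\sum_j\omega_jr_jr_j^{\mathsf T}\preceq tI$ and $\sum_j(1-\omega_j)\le\nu$.*

*(b) If $\nu\ge128$ and $F=\sum_j\omega_j\|r_j\|^2$, then some $J$ omitting at most $7\nu$ indices has $\sum_{j\in J}r_jr_j^{\mathsf T}\preceq(t+128F/\nu)I$.*

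The main step compares the sample with the whole matrix, uniformly over unbounded $D$.

**Proposition 1.** *If $k\ge CL$, there is $\eta\le\min\{1,CL/k\}$ such that, with probability at least $1-\delta$, every $f=f_{B,D}$ satisfies*

$$Pf\le(1+\eta)P_df+\frac{C\tau^2}k\|B\|_F^2+\frac kd,$$

*and also the same inequality with $P$ and $P_d$ interchanged.*

Incoherence makes the additive term exponentially small when $B=0$.

**Proposition 2.** *There is an absolute constant $C_2\ge2$ such that, if $d\ge12\mu l$,*

$$\mathbb E\sup_D\big[Pf_{0,D}-C_2P_df_{0,D}\big]\le\frac C\mu e^{-cd/(\mu l)}.$$

Finally, the true coefficients have a small objective value.

**Proposition 3.** *With probability at least $1-\delta$, some $w^*\in\mathcal W$ satisfies*

$$\lambda(Q,w^*)\le\min\Big\{\frac md\sigma^2,\ \sigma^2+\frac{2\pi\tau^2}{\delta k}\Big\}.$$

**Remark.** Several ingredients come from earlier work. Diagonal reweighting by semidefinite programming is a form of Pietsch factorization [11]. The duality in Lemma 1(a) and the Gaussian reduction from matrices to vectors are used in robust mean estimation [12], [13]. Offset Rademacher averages are from [14]. Lemma 3 combines the leave-one-out leverage bound of [7] with an avoidance argument in the style of Clarkson and Shor [15], and it is the step that removes the logarithm. Proposition 2 uses the barrier potential of Lee and Sun [16].

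## VI. Conclusions

Outside an $\varepsilon$ fraction of the columns, $d$ uniformly sampled columns give the spectral guarantee of a Gaussian sketch of size $\varepsilon d$. This holds for every matrix and all side information. Incoherence and the factor $\ln l$ enter when every column must be covered.

The exceptional set depends on $M$ and on the sample, and rCMA does not identify it. Our lower bounds match the total error up to constants, but they do not show that the excess over $\sigma^2$ in (3) is optimal when that excess is small. No numerical experiments are reported.

## Appendix A. Technical preliminaries

Our normalization gives

$$Pxx^{\mathsf T}=I,\qquad \|x_j\|^2\le\mu l,\qquad Pyy^{\mathsf T}\preceq\sigma^2I,\qquad P\|y\|^2=\tau^2.$$

Throughout, $\xi$ is a vector of independent uniform signs and $g$ is a standard Gaussian vector.

The expectation of a convex function of the vector of sample counts is no larger without replacement than with replacement [17]. Each expectation over the sample that we need in Appendices F–H is that of a supremum of affine functions of the counts, or of its exponential. We therefore take $c_1,\dots,c_d$ independent when bounding these expectations.

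## Appendix B. Prior results

**Fact 1** (Contraction [18, Lemma 5]). If $|\varphi_i(s)-\varphi_i(s')|\le|\psi_i(s)-\psi_i(s')|$ for all $i,s,s'$, then for any function $F$,

$$\mathbb E\sup_s\Big[F(s)+\sum_i\xi_i\varphi_i(s)\Big]\le\mathbb E\sup_s\Big[F(s)+\sum_i\xi_i\psi_i(s)\Big].$$

**Fact 2** (Maurey [19]). For bounded vectors $t(s)$ and a function $F$ bounded above,

$$\ln\mathbb E\exp\sup_s\big[F(s)+\langle\xi,t(s)\rangle-4\|t(s)\|^2\big]\le\mathbb E\sup_s\big[F(s)+\langle\xi,t(s)\rangle\big].$$

Indeed, Maurey's convex property $(\tau)$ states that $\mathbb Ee^{\inf_z[G(z)+\|\xi-z\|^2/16]}\,\mathbb Ee^{-G(\xi)}\le1$ for convex $G$. Take $G(z)=\sup_s[F(s)+\langle z,t(s)\rangle]$ and apply Jensen's inequality.

**Fact 3** (Majorizing measures [20]). For bounded $\mathcal T\subset\mathbb R^h$, the width $\mathbb E\sup_{t\in\mathcal T}\langle g,t\rangle$ is within absolute factors of

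$$\inf\ \sup_{t\in\mathcal T}\ \sum_{j\ge0}2^{j/2}\operatorname{dist}(t,\mathcal T_j).$$

The infimum is over $\mathcal T_j\subset\mathcal T$ with $|\mathcal T_0|=1$ and $|\mathcal T_j|\le2^{2^j}$. The width defined with $\xi$ is at most $\sqrt{\pi/2}$ times the width defined with $g$.

**Fact 4** (Haussler [21]). A subset of $[-1,1]^h$ of pseudo-dimension at most $l$ contains a Euclidean $\rho\sqrt h$-net of size at most $(C/\rho)^{2l}$, for $0<\rho\le1$. This applies to an $l$-dimensional affine subspace clipped coordinatewise to $[-1,1]$.

**Fact 5** (Matrix Chernoff [22]). Let $G$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $K$, with $\mathbb EG=\beta I$. Then $\mathbb P(\lambda_{\min}(G)\le\beta/2)\le Ne^{-\beta/(8K)}$.

**Fact 6** (Kyng, Luh and Song [23, Thm. 1.4]). For vectors $u_j$ and independent finitely supported real variables $\beta_j$, some outcome satisfies

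$$\Big\|\sum_j(\beta_j-\mathbb E\beta_j)u_ju_j^{\mathsf T}\Big\|_2\le4\Big\|\sum_j\operatorname{Var}(\beta_j)(u_ju_j^{\mathsf T})^2\Big\|_2^{1/2}.$$

## Appendix C. Proof of Theorem 1

Fix $c_0=\min\{1/21,\ 1/(4C_2+2)\}$. Let $(\hat Q,\hat w)$ be optimal, with value $\hat\lambda$, and put $\Delta=Q-\hat Q$. We work on the event of Proposition 3 with $\delta/2$ in place of $\delta$. On this event $\hat\lambda\le\lambda^*:=\lambda(Q,w^*)\le C\mathcal E$.

We will use two elementary inequalities: $\min\{1,s\}\le ws+1-w$ for $w\in[0,1]$, and $1-w\le1/w-1$ for $w>0$.

**(a)** Let $r_j$ be the $j$-th column of $M-\hat M$, so that $\sqrt m\,r_j=y_j+\Delta x_j$. For every $B$,

$$P_df_{B,B\Delta}\le\hat\lambda\|B\|_F^2+k/d.$$

Proposition 1, with failure probability $\delta/2$, then gives

$$Pf_{B,B\Delta}\le t\|B\|_F^2+3k/d,\qquad t=(1+\eta)\hat\lambda+C\tau^2/k.$$

After rescaling $B$ by $\sqrt m$, this is the hypothesis of Lemma 1 for the vectors $r_j$, with $\nu=3km/d\ge\max\{k,128\}$. Let $\omega$ be the resulting weights.

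The matrix $(M-\hat M)\operatorname{diag}(\omega)^{1/2}$ has norm at most $\sqrt t$. It differs from $E\operatorname{diag}(\omega)^{1/2}$ by a matrix of rank at most $l$, so its $(l+i)$-th singular value is at most $\sigma_i(E)$. Hence $F\le lt+\tau^2$. Since $7\nu\le\varepsilon m$, Lemma 1(b) gives

$$\|M-\hat M\|_{2,\varepsilon}^2\le t+\frac{128(lt+\tau^2)}k\le\Big(1+\frac{CL}k\Big)\hat\lambda+\frac{C\tau^2}k. \tag{6}$$

Substituting $\hat\lambda\le\sigma^2+4\pi\tau^2/(\delta k)$ proves (3).

The derivation of (6) used only $\sum_i(1-\hat w_i)\le k$, so it also applies to the nonconvex variant. Since $Pf_{B,0}\le\sigma^2\|B\|_F^2$, the reverse inequality in Proposition 1 lets us apply Lemma 1(a) to the vectors $y_{c_i}/\sqrt d$ with $\nu=k$. This gives weights that are feasible for the variant and have $\lambda(Q,w)\le(1+\eta)\sigma^2+C\tau^2/k$, which removes the factor $1/\delta$.

**(b)** With probability at least $1-\delta/2$,

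$$Pf_{0,D}\le C_2P_df_{0,D}+k/d\quad\text{for all }D. \tag{7}$$

Under the first hypothesis this follows from Proposition 1. Under the second it follows from Proposition 2 and Markov's inequality, because the supremum there is nonnegative and $k/d=c_0\varepsilon$.

Let $w_i=\min\{\hat w_i,w_i^*\}$. Then $\sum_i(1-w_i)\le2k$, and the triangle inequality gives

$$\frac md\|\Delta V^{\mathsf T}\Psi\operatorname{diag}(w)^{1/2}\|_2^2\le4\lambda^*.$$

Hence $P_df_{0,B\Delta}\le4\lambda^*\|B\|_F^2+2k/d$. By (7), Lemma 1(a) applies to the vectors $\Delta v_j$ with $t=4C_2\lambda^*$ and $\nu=(2C_2+1)km/d$.

The set $J=\{j:\omega_j\ge1/2\}$ omits at most $2\nu\le\varepsilon m$ columns, and

$$\kappa_\varepsilon\|\Delta\|_2^2\le\|(\Delta V^{\mathsf T})_J\|_2^2\le8C_2\lambda^*.$$

Both bounds in (4) now follow from $M-\hat M=E+\Delta V^{\mathsf T}$ and $\sigma^2\le\mathcal E$. ∎

## Appendix D. Proof of Lemma 1

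**(a)** The cube is compact, so the minimax theorem gives

$$\min_{\omega\in[0,1]^N}\sup_{W\succeq0}\Big[\sum_j(1-\omega_j)+\Big\langle W,\sum_j\omega_jr_jr_j^{\mathsf T}-tI\Big\rangle\Big]=\sup_{W\succeq0}\Big[\sum_j\min\{1,r_j^{\mathsf T}Wr_j\}-t\operatorname{tr}W\Big].$$

Writing $W=B^{\mathsf T}B$ shows that the right side is at most $\nu$. A minimizer on the left therefore has both required properties.

**(b)** Put $b=F/\nu$ and $\mathcal G=\{j:\omega_j\ge1/2,\ \|r_j\|^2\le b\}$. The first condition removes at most $2\nu$ indices, and the second removes at most $2\nu$ more. If $b=0$, take $J=\mathcal G$. Otherwise define, for $j\in\mathcal G$,

$$H=\sum_{j\in\mathcal G}(1-\omega_j)r_jr_j^{\mathsf T},\qquad u_j=\big((H+128bI)^{-1/2}r_j,\ \nu^{-1/2}\big)\in\mathbb R^{n+1}.$$

Let $\beta_j$ be independent Bernoulli variables with means $2(1-\omega_j)$.

We have $\|u_j\|^2\le1/64$. Both diagonal blocks of $\sum_j(\mathbb E\beta_j)u_ju_j^{\mathsf T}$ have norm at most $2$, so this matrix has norm at most $4$. Fact 6 gives an outcome with deviation at most $4\sqrt{4/64}=1$. The two diagonal blocks of that inequality yield

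$$\sum_j\beta_jr_jr_j^{\mathsf T}\succeq2H-(H+128bI),\qquad\sum_j\beta_j\le3\nu.$$

Thus $J=\{j\in\mathcal G:\beta_j=0\}$ omits at most $7\nu$ indices, and $\sum_{J}r_jr_j^{\mathsf T}\preceq\sum_{\mathcal G}\omega_jr_jr_j^{\mathsf T}+128bI$. ∎

## Appendix E. Lemmas 2 and 3 and their proofs

In this appendix $z_i=(y_i,x_i)\in\mathbb R^n\times\mathbb R^l$, for $i\in[h]$, are arbitrary fixed vectors. Put $Y^2=\sum_i\|y_i\|^2$. For $v=(a,u)$, let $t(v)$ have entries $t_i=\min\{1,|\langle v,z_i\rangle|\}$.

**Lemma 2.** $\ \mathbb E\sup_v[\langle\xi,t(v)\rangle-CY\|a\|]\le C\sqrt{hl}$.

*Proof.* Let $Z(\rho)=\sup\{\langle\xi,t(v)\rangle:\|a\|\le\rho\}$. The set $\mathcal P=\{(\langle a,y_i\rangle)_i:\|a\|\le\rho\}$ has Gaussian width at most $\rho Y$. Choose subsets $\mathcal P_j$ for it by Fact 3.

Fix $p\in\mathcal P_j$ and let $u$ vary. By Fact 4, the vectors $(\min\{1,|p_i+\langle u,x_i\rangle|\})_i$ have a net of at most $2^{2^j}$ points and radius $C\sqrt h\,2^{-2^j/(2l)}$. Let $\mathcal T_{j+1}$ be the union of these nets over $p\in\mathcal P_j$, and let $\mathcal T_0=\{0\}$. Then $|\mathcal T_{j+1}|\le2^{2^{j+1}}$ and

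$$\operatorname{dist}(t(v),\mathcal T_{j+1})\le\operatorname{dist}\big((\langle a,y_i\rangle)_i,\mathcal P_j\big)+C\sqrt h\,2^{-2^j/(2l)}.$$

Since $\sum_j2^{j/2}2^{-2^j/(2l)}\le C\sqrt l$, Fact 3 gives $\mathbb EZ(\rho)\le C(\rho Y+\sqrt{hl})$. This settles the case $Y=0$.

If $Y>0$, put $\rho_j=2^j\sqrt h/Y$ for $j\ge0$. Changing one sign changes $Z(\rho_j)$ by at most $2$, so $\operatorname{Var}Z(\rho_j)\le h$ by the Efron–Stein inequality. Therefore

$$\mathbb E\sum_{j\ge0}\big(Z(\rho_j)-\mathbb EZ(\rho_j)-2^j\sqrt h\big)_+\le\sum_{j\ge0}2^{-j}\sqrt h=2\sqrt h.$$

For each $a$, the least $j$ with $\|a\|\le\rho_j$ has $2^j\sqrt h\le\sqrt h+2Y\|a\|$. Bounding $\langle\xi,t(v)\rangle$ by $Z(\rho_j)$ for this $j$ proves the lemma. ∎

The next lemma replaces $\sqrt{hl}$ by a bound that does not depend on the number of points.

**Lemma 3.** *For $0<\theta\le1/2$ and $\gamma>0$,*

$$\mathbb E\sup_v\big[\theta\langle\xi,t(v)\rangle-7\theta^2\|t(v)\|^2-\gamma\|a\|^2\big]\le Cq,\qquad q=l+\theta^2Y^2/\gamma.$$

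*Proof.* Put $p=\theta^2$ and $\Lambda=\operatorname{diag}(\gamma I_n,\gamma'I_l)$, where $\gamma'>0$. Let $R\subset[h]$ contain each index independently with probability $p$. Define

$$G_R=\Lambda+\sum_{i\in R}z_iz_i^{\mathsf T},\qquad\ell_i(R)=z_i^{\mathsf T}G_R^{-1}z_i,\qquad\Phi_R=\sum_{i=1}^h\min\{1,\ell_i(R)\}.$$

*Step 1.* We claim that every $v$ satisfies

$$\mathbb E_R\exp\big(-v^{\mathsf T}G_Rv-p\Phi_R\big)\ge\exp\big(-3p\|t(v)\|^2-v^{\mathsf T}\Lambda v-2q\big). \tag{8}$$

Let $\mathcal I=\{i:t_i=1\}$. The event $R\cap\mathcal I=\emptyset$ has probability at least $e^{-2p|\mathcal I|}$. Write $\mathbb E'$ for expectation conditional on this event. Then

$$\mathbb E'v^{\mathsf T}G_Rv=v^{\mathsf T}\Lambda v+p\sum_{i\notin\mathcal I}t_i^2.$$

The Sherman–Morrison formula gives $\min\{1,\ell_i(R)\}\le2\ell_i(R\cup\{i\})$. For $i\notin\mathcal I$, independence gives $p\,\mathbb E'\ell_i(R\cup\{i\})=\mathbb E'[1_{i\in R}\,\ell_i(R)]$. Hence

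$$p\,\mathbb E'\Phi_R\le p|\mathcal I|+2\,\mathbb E'\sum_{i\in R}\ell_i(R).$$

The last sum equals $\operatorname{tr}[K(I+K)^{-1}]$, where $K=(z_i^{\mathsf T}\Lambda^{-1}z_j)_{i,j\in R}$. The matrix $K$ is the Gram matrix of the $y_i/\sqrt\gamma$ plus a positive semidefinite matrix of rank at most $l$. By Weyl's inequalities the sum is at most $l+\sum_{i\in R}\|y_i\|^2/\gamma$. Thus $p\,\mathbb E'\Phi_R\le p|\mathcal I|+2q$, and Jensen's inequality for $\mathbb E'$ proves (8).

*Step 2.* We claim that every $R$ satisfies

$$\mathbb E_\xi\sup_v\big[\theta\langle\xi,t(v)\rangle-v^{\mathsf T}G_Rv\big]\le p\Phi_R+Cq. \tag{9}$$

Let $H=\{i:\ell_i(R)>1\}$. Split the sum over $H$ and its complement, and use $v^{\mathsf T}G_Rv\ge\frac12v^{\mathsf T}G_Rv+\frac\gamma2\|a\|^2$. By Fact 1, the complement contributes at most

$$\mathbb E\sup_v\Big[\theta\Big\langle v,\sum_{i\notin H}\xi_iz_i\Big\rangle-\tfrac12v^{\mathsf T}G_Rv\Big]=\frac p2\sum_{i\notin H}\ell_i(R).$$

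By Lemma 2, the set $H$ contributes at most

$$C\theta\sqrt{|H|l}+\sup_a\big[C\theta Y\|a\|-\tfrac\gamma2\|a\|^2\big]\le p|H|+Cq.$$

Adding the two bounds gives (9).

*Step 3.* By (8),

$$\exp\sup_v\big[\theta\langle\xi,t\rangle-7p\|t\|^2-v^{\mathsf T}\Lambda v\big]\le e^{2q}\,\mathbb E_R\Big[e^{-p\Phi_R}\exp\sup_v\big[\theta\langle\xi,t\rangle-4p\|t\|^2-v^{\mathsf T}G_Rv\big]\Big].$$

By Fact 2 and (9), the right side has $\xi$-expectation at most $e^{Cq}$. Apply Jensen's inequality, and let $\gamma'\downarrow0$ by monotone convergence. ∎

## Appendix F. Proof of Proposition 1

*Step 1: from vectors to matrices.* Fix the sample. Put $s_i=\|By_{c_i}+Dx_{c_i}\|$ and $f_i=\min\{1,s_i^2\}$.

The function $\psi(s)=\mathbb E\min\{1,s|g_1|\}$ is increasing. On $[0,1]$ its derivative is at least $\mathbb E[|g_1|1_{|g_1|<1}]>1/4$. Therefore

$$|\min\{1,s^2\}-\min\{1,s'^2\}|\le8|\psi(s)-\psi(s')|.$$

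For $v=(B^{\mathsf T}g,D^{\mathsf T}g)$ we have $\mathbb E_gt_i(v)=\psi(s_i)$, $\mathbb E_gt_i(v)^2\le f_i$ and $\mathbb E_g\|a\|^2=\|B\|_F^2$.

Apply Fact 1, move the supremum inside $\mathbb E_g$, and use Lemma 3 with $8\theta$ in place of $\theta$. We do this only for the indices with $\theta\|y_{c_i}\|^2\le\gamma$. Every other index contributes at most $\theta$. For $\theta\le1/16$ we obtain

$$\mathbb E_\xi\sup_{B,D}\Big[\theta\sum_i\xi_if_i-448\theta^2\sum_if_i-\gamma\|B\|_F^2\Big]\le Cl+C\sum_i\min\Big\{\theta,\frac{\theta^2\|y_{c_i}\|^2}\gamma\Big\}.$$

*Step 2: exponential moments.* Let $Z$ be the same supremum with $452$ in place of $448$. Since $f_i^2\le f_i$, Fact 2 bounds $\ln\mathbb E_\xi e^Z$ by the right side above.

Fix an absolute constant $\theta_0$ with $C\theta_0\le1$ and $452\theta_0\le1/3$. Average over the independent $c_i$, using $e^s\le1+2s$ on $[0,1]$. For $\theta\le\theta_0$ and an absolute constant $C_1\ge1$,

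$$\mathbb Ee^Z\le\exp\big(C_1(l+d\theta^2\tau^2/\gamma)\big).$$

*Step 3: symmetrization.* Put $\beta=452\theta$ and

$$Z_\pm=\sup_{B,D}\Big[\frac{\theta d}2\big(\pm(Pf-P_df)-\beta(Pf+P_df)\big)-\gamma\|B\|_F^2\Big].$$

By Jensen's inequality, replacing $P$ with the average over an independent second sample can only increase $\mathbb Ee^{Z_\pm}$. Exchange the paired sample points according to $\xi$. The supremum is then at most the average of two variables distributed as $Z$. The Cauchy–Schwarz inequality gives

$$\mathbb Ee^{Z_\pm}\le\exp\big(C_1(l+d\theta^2\tau^2/\gamma)\big). \tag{10}$$

Take $\gamma=d\theta^2\tau^2/L$ and $\theta=6C_1L/k$. We have $\theta\le\theta_0$ when $k\ge CL$. If $\tau=0$, take any $\gamma>0$ and $B=0$ instead.

By Markov's inequality, $Z_+$ and $Z_-$ are both at most $2C_1L$ with probability at least $1-\delta$. Rearranging the bound on $Z_+$, with $\beta\le1/3$, gives

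$$Pf\le(1+3\beta)P_df+\frac{18C_1\tau^2}k\|B\|_F^2+\frac kd.$$

The bound on $Z_-$ gives the reverse inequality. Take $\eta=3\beta$. ∎

## Appendix G. Proof of Proposition 2

Put $K=\mu l$, $h=\lfloor d/2\rfloor$ and $f_u(j)=\min\{1,\langle u,x_j\rangle^2\}$. Let $\Sigma_1$ and $\Sigma_2$ denote sums over two disjoint groups of $h$ sample points.

*Step 1: the second group has a bounded Gram matrix after few deletions.* Let $q=\lfloor h/(2eK)\rfloor$, which is at least $1$. Start from $N=hI$ and process the points $x$ of the second group in order. At each step put $\bar N=N+2I$.

- If $x^{\mathsf T}\bar N^{-1}x\le1/(2q)$, accept $x$ and set $N\leftarrow\bar N-xx^{\mathsf T}$.
- Otherwise reject $x$ and set $N\leftarrow\bar N$.

The matrix $N$ stays positive definite, so the accepted points satisfy $\sum xx^{\mathsf T}\preceq3hI$.

For an accepted point, $\tilde x=\bar N^{-1/2}x$ satisfies $(I-\tilde x\tilde x^{\mathsf T})^{-q}\preceq I+2q\tilde x\tilde x^{\mathsf T}$. The Lieb–Thirring inequality $\operatorname{tr}(X^{1/2}WX^{1/2})^q\le\operatorname{tr}(X^qW^q)$, for $X,W\succeq0$, then gives

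$$\operatorname{tr}(\bar N-xx^{\mathsf T})^{-q}\le\operatorname{tr}\bar N^{-q}+2q\,x^{\mathsf T}\bar N^{-q-1}x.$$

Given the past, the new value of $\operatorname{tr}N^{-q}$ thus has mean at most $\operatorname{tr}\bar N^{-q}+2q\operatorname{tr}\bar N^{-q-1}$. By convexity of $s\mapsto s^{-q}$, this is at most the old value. Hence $\mathbb E\operatorname{tr}\bar N^{-q}\le lh^{-q}$ at every step.

Jensen's inequality gives $(x^{\mathsf T}\bar N^{-1}x)^q\le K^{q-1}x^{\mathsf T}\bar N^{-q}x$. Each point is therefore rejected with probability at most $(2q)^qK^{q-1}lh^{-q}\le e^{-q}/\mu$. If $\varrho$ is the number of rejections, then

$$\Sigma_2f_u\le3h\|u\|^2+\varrho\ \text{ for all }u,\qquad\mathbb E\varrho\le he^{-q}/\mu. \tag{11}$$

*Step 2: the first group misses few directions.* Let $R$ keep each point of the first group independently with probability $1/2$, and put $G=\sum_Rxx^{\mathsf T}$. Since $(1+e^{-s})/2\ge e^{-\min\{1,s\}}$ for $s\ge0$,

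$$e^{-\Sigma_1f_u}\le\mathbb E_Re^{-u^{\mathsf T}Gu}. \tag{12}$$

Let $\mathcal U$ be spanned by the eigenvectors of $G$ with eigenvalue below $h/4$.

The $j$-th additive compound of a symmetric $l\times l$ matrix depends linearly on that matrix and has order $\binom lj$. Its eigenvalues are the sums of $j$ eigenvalues with distinct indices. The compound of $xx^{\mathsf T}$ is therefore positive semidefinite with norm at most $K$, and the compound of $G$ has mean $(jh/2)I$. Fact 5 gives $\mathbb P(\dim\mathcal U\ge j)\le\binom lje^{-jh/(16K)}$. Summing over $j$,

$$\ln\mathbb Ee^{C_1\dim\mathcal U}\le le^{C_1-h/(16K)}. \tag{13}$$

*Step 3: combining the groups.* Put $\Gamma=\sup_{v\in\mathcal U}[hPf_v-2\Sigma_2f_v]$, which is nonnegative. The subspace $\mathcal U$ is independent of the second group. Apply (10) to that group with $y=0$, $\theta=\theta_0$, and the $x_j$ projected onto $\mathcal U$. This gives

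$$\mathbb E\big[e^{\theta_0\Gamma/3}\mid\mathcal U\big]\le e^{C_1\dim\mathcal U}. \tag{14}$$

Write $u=u'+v$ with $v\in\mathcal U$ and $u'\perp\mathcal U$. Then $h\|u'\|^2\le4u^{\mathsf T}Gu$. Also $f_u\le2f_{u'}+2f_v$ and $f_v\le2f_u+2f_{u'}$. Together with (11), these give

$$hPf_u\le2h\|u'\|^2+2\Gamma+4\Sigma_2f_v\le104\,u^{\mathsf T}Gu+2\Gamma+8\Sigma_2f_u+8\varrho.$$

Let $c_1=\min\{1/104,\theta_0/6\}$. By (12),

$$\exp\sup_u\big[c_1(hPf_u-8\Sigma_2f_u-8\varrho)-\Sigma_1f_u\big]\le\mathbb E_Re^{2c_1\Gamma}.$$

Take expectations and apply Jensen's inequality, (11), (13) and (14). Using $d\le3h$ and $l/h\le1/\mu$, we obtain

$$\mathbb E\sup_u\Big[Pf_u-\frac3{c_1}P_df_u\Big]\le\frac{8e^{-q}}\mu+\frac l{c_1h}e^{C_1-h/(16K)}\le\frac C\mu e^{-cd/K}.$$

Finally, $\frac14f_{0,D}\le\mathbb E_gf_{D^{\mathsf T}g}\le f_{0,D}$, because $\mathbb P(|g_1|\ge1)>1/4$. This proves the proposition with $C_2=12/c_1$. ∎

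## Appendix H. Proof of Proposition 3

The weights $w_i=1$ give $\lambda(Q,w)=\frac md\|E\Psi\|_2^2\le\frac md\sigma^2$. It remains to find weights that meet the second bound, and we may assume $\tau>0$.

Put $\alpha=2\pi\tau^2/(\delta k)$. Consider the convex program

$$Z=\min\Big\{\frac1d\sum_i\Big(\frac1{w_i}-1\Big):\ w\in(0,1]^d,\ \ \frac1d\sum_iw_iy_{c_i}y_{c_i}^{\mathsf T}\preceq(\sigma^2+\alpha)I\Big\}.$$

It is strictly feasible and has compact sublevel sets. Lagrangian duality, with multiplier $B^{\mathsf T}B$, gives

$$Z=\sup_B\big[P_d\phi(\|By\|)-(\sigma^2+\alpha)\|B\|_F^2\big],\qquad\phi(s)=\min_{0<w\le1}\Big(ws^2+\frac1w-1\Big).$$

Here $\phi(s)=s^2$ for $s\le1$ and $\phi(s)=2s-1$ for $s\ge1$. Thus $\phi$ is $2$-Lipschitz and $P\phi(\|By\|)\le\sigma^2\|B\|_F^2$. Symmetrization and Fact 1 give

$$\mathbb EZ\le\mathbb E\sup_B\big[(P_d-P)\phi(\|By\|)-\alpha\|B\|_F^2\big]\le\mathbb E\sup_B\Big[\frac4d\sum_i\xi_i\|By_{c_i}\|-\alpha\|B\|_F^2\Big].$$

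Use $\|By\|=\sqrt{\pi/2}\,\mathbb E_g|\langle B^{\mathsf T}g,y\rangle|$, move the supremum inside $\mathbb E_g$, and apply Fact 1 again:

$$\mathbb EZ\le\mathbb E\sup_a\Big[\frac{\sqrt{8\pi}}d\Big\langle a,\sum_i\xi_iy_{c_i}\Big\rangle-\alpha\|a\|^2\Big]=\frac{2\pi\tau^2}{\alpha d}=\frac{\delta k}d.$$

Since $Z\ge0$, we have $Z\le k/d$ with probability at least $1-\delta$. On this event the minimizer lies in $\mathcal W$. ∎

## Appendix I. Proof of Theorem 2

**(a)** The hypotheses force $l>8$, so $b\le m/2$. Each block is missed by the sample with probability at least

$$(1-2d/m)^b\ge e^{-4d/(\mu l)}\ge16\mu\varepsilon.$$

The number of missed blocks thus has mean at least $16\mu\varepsilon l\ge8$. The events that blocks are missed are pairwise negatively correlated, so its variance is at most its mean. By Chebyshev's inequality, with probability at least $1/2$ the missed blocks contain more than $8\mu\varepsilon lb>\varepsilon m$ columns.

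Let $M=Q'S$, where $Q'$ has independent $N(0,\rho^2)$ entries. The coefficients of the missed blocks are independent of the observations. As $\rho\to\infty$, the conditional probability that every column in these blocks has error at least $T$ tends to one, uniformly in the estimate. Trimming cannot remove all of these columns. Averaging over $Q'$ gives the required $M$.

**(b)** It suffices to prove the lower bounds $1/4$ and $c\,r'm/(bd)$ separately, where $r'=\min\{r,b\}$.

For the first, let $M$ have one nonzero row, with independent entries $\pm m^{-1/2}$. Given the observations, the unobserved entries of this row have error at least $m^{-1/2}$ independently, each with probability at least $1/2$. So with probability at least $1/2$,

$$\|M-\hat M\|_{2,\varepsilon}^2\ge\frac{m-d}{2m}-\varepsilon\ge\frac14.$$

For the second, let $M$ vanish outside the block and outside its first $r'$ rows. On the block, let its columns be $a+g_j$, where $a$ and the $g_j$ are independent $N(0,s^2I_{r'})$ vectors and $s^2=1/(36b)$.

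The constant part lies in the row space of $S$, so $\sigma\le\|[g_j]_j\|_2$. The standard Gaussian norm bound gives $\sigma\le6s\sqrt b=1$, except with probability $e^{-8b}$. In that case $\tau^2\le r'$ as well.

Let $h$ be the number of sampled columns in the block. With probability at least $7/8$ we have $h\le8db/m$, and hence $h\le b/2$ and $h+1\le9db/m$. Given the observations, $a$ equals its posterior mean plus a vector $\zeta\sim N(0,s^2I_{r'}/(h+1))$. The median of $\chi^2_{r'}$ is at least $r'/3$, so $\|\zeta\|^2\ge s^2r'/(3(h+1))$ with probability at least $1/2$.

Condition also on the estimate, on the unobserved $g_j$, and on $\zeta$ up to sign. The two equally likely matrices differ by $2\zeta$ on each unobserved column of the block. At least $b/2-2\varepsilon m\ge b/4$ of these columns survive the optimal trimmings for both matrices. By the triangle inequality, one of the two has squared trimmed error at least

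$$\frac b4\|\zeta\|^2\ge\frac{r'}{432(h+1)}\ge\frac{r'm}{3888\,bd}.$$

This bound and the constraints on $\sigma$ and $\tau$ hold together with probability at least $7/32-e^{-8}>1/5$. Averaging gives a fixed $M$ with the stated properties. ∎
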